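# Max-Min Fair Probabilistic Multi-Armed Bandit: Tight Regret from the Association Graph

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the fair probabilistic multi-armed bandit (FP-MAB) of Guo, Zhang, Li and Krunz, a learner repeatedly plays one of $K$ meta-arms. Each meta-arm rewards a known subset of $N$ arms, and the goal is to maximize the smallest total reward. Their regret bound is $O(K\sqrt T\log T)$, and the best general bounds still grow like $\sqrt{KT}$. We show that the regret is governed by the association graph between arms and meta-arms. Let $\Delta$ be the largest number of meta-arms containing one arm, $S$ the largest size of a meta-arm, and $\rho$ the fractional covering number. We give an anytime algorithm with regret $O(\sqrt{Tv(\Delta+\log N\log\log N)})$, where $v\le 1/\rho$ is the optimal max-min value. A second algorithm replaces $N$ by $S$, at an additive cost depending only on $\Delta$ and $S$. Against the benchmark $Tv$, we prove a lower bound $\Omega(\min\{T/\rho,\sqrt{T\Delta/\rho}\})$ for every association graph with $\Delta\ge2$. Hence the long-horizon minimax regret is $\Theta(\sqrt{T\Delta/\rho})$, with no logarithmic gap, on every such graph with $\log S\log\log S=O(\Delta)$.

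**INDEX TERMS** Probabilistic multi-armed bandit, Max-min fairness, Minimax regret, Fractional covering, Primal-dual method, Online learning.

## I. INTRODUCTION

A network controller often serves several users with one action, and each user's reward depends on the whole action. Guo et al. [1] model this by FP-MAB, where users are *arms* and actions are *meta-arms*. Their main max-min result [1, Theorem 4] is a regret bound $O(K\sqrt T\log T)$. They also note a lower bound $\Omega(\sqrt{KT})$, obtained when a single arm belongs to every meta-arm.

In many networks, however, each arm belongs to a small share of the meta-arms. Two variants of the applications in [1] illustrate this.

**Coexistence with limited concurrency.** Suppose that at most two of $N$ links may transmit together. There are about $N^2/2$ meta-arms, but each link belongs to only $N$ of them.

**Charging a large sensor field.** Suppose that each beam of an energy source reaches a bounded number of sensors, and each sensor is reached by a bounded number of beams, at least two. Then $K$ and $N$ grow with the field, while the local structure does not.

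Table 1 shows what our results give in these cases.

TABLE 1: Orders of regret for $T\ge\rho\Delta$. The last column is the minimax value of $\bar R_T$, defined in (2).

| Meta-arms | Bound in [1] | $\sqrt{KT}$ | This paper |
|---|---|---|---|
| All sets of at most two arms | $N^2\sqrt T\log T$ | $N\sqrt T$ | $\Theta(\sqrt T)$ |
| All sets of at most $S$ arms, $S\ge2$ fixed | $N^S\sqrt T\log T$ | $N^{S/2}\sqrt T$ | $\Theta(N^{S/2-1}\sqrt T)$ |
| Bounded $\Delta\ge2$ and bounded $S$ | $N\sqrt T\log T$ | $\sqrt{NT}$ | $\Theta(\sqrt{T/N})$ |

Write $\lambda(x)=\log(16x)\log\log(16x)$. Our contributions are the following.

(1) We give the Fair Probabilistic Graph Potential algorithm (FP-GP), with regret $O(\sqrt{Tv(\Delta+\lambda(N))})$. It needs neither $T$ nor $v$. The bound contains no $K$ and no $\log T$.

(2) We give a local version (FP-LGP), with regret $O(\sqrt{Tv(\Delta+\lambda(S))}+\Delta S\log^2(2\Delta S))$. This bound does not depend on the size of the network.

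(3) We prove a lower bound for each association graph. It matches the upper bounds up to constants under the conditions of Corollary 1.

## II. RELATED WORK

### A. Multi-Armed Bandit with a Max-min Objective

The authors of [1] later improved the dependence on $K$ to $\sqrt K$ [2]. FP-MAB is also a bandit with concave rewards, for which Agrawal and Devanur [3] give $O(\sqrt{KT\log(NKT)})$. Bounds that scale with the optimal value are known for bandits with knapsacks [3], [4].

Another approach plays exponential weights [5] against an adversarial bandit algorithm, as in [6], [7]. With the INF algorithm [8] as the bandit player, this standard combination gives $O(\sqrt{T(K+\log N)})$. We regard that bound as known and take it as the baseline. Max-min criteria under other protocols are studied in [9], [10], [11].

Applying the confidence-bound analyses of [3], [4] to each arm separately is a natural route to a bound in terms of $\Delta$, with a multiplicative logarithm in $K$, $N$ and $T$. The main work here is to remove that factor, which a constant-factor characterization requires.

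### B. Sparse Bandits and Covering Problems

Our bandit player faces gains of small total size. Sparse gains are studied by Kwon and Perchet [12] and by Bubeck, Cohen and Li [13]. The leading term in [13] is $\sqrt{sT\log K}$ for sparsity $s$.

We borrow several tools. Playing the normalized gradient of a potential is classical [14]. Importance-weighted gains with forced exploration come from Exp3 [15]. Our scalar potential interpolates between exponential weights and the polynomial potential of INF [8]. The repair step of FP-LGP is an online analogue of rounding with alteration for sparse covering programs [16].

## III. PROBLEM FORMULATION

There are $N$ arms and $K$ meta-arms. A known edge set $E$ associates meta-arm $i$ with a set $A_i\subseteq[N]$. Let $I_n=\{i:n\in A_i\}$. We assume that all $A_i$ and $I_n$ are nonempty. Different meta-arms may have the same set.

In round $t$, the learner chooses a distribution $\mathbf p_t$, plays $a_t\sim\mathbf p_t$, and observes $\mathbf r_t\in[0,1]^N$. Given $a_t=i$, this vector is drawn independently of the past from a fixed unknown distribution, and it vanishes outside $A_i$. Its coordinates may be dependent, and their means are $g_{i,n}$.

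Logarithms are natural. For a vector $\mathbf q$ and a set $A$, we write $q(A)=\sum_{n\in A}q_n$.

**Definition 1** (Graph Parameters)**.** *Let $\Delta=\max_n|I_n|$, $S=\max_i|A_i|$, and*
$$\rho=\min\Big\{\sum_i\xi_i:\ \boldsymbol\xi\ge0,\ \xi(I_n)\ge1\text{ for all }n\Big\}.$$

The optimal max-min value is $v=\max_{\mathbf p}\min_n\sum_ip_ig_{i,n}$, attained at $\mathbf p^*$. If $v>0$, then $\mathbf p^*/v$ is feasible in Definition 1, so $v\le1/\rho$.

Let $\mathbf r_t^*$ be the rewards of a player who draws a meta-arm independently from $\mathbf p^*$ in each round. The average regret of [1, Equation (5)] is
$$\mathbb E[R_T]=\mathbb E\min_n\sum_{t=1}^Tr^*_{t,n}-\mathbb E\min_n\sum_{t=1}^Tr_{t,n}.\tag{1}$$
We bound the more demanding quantity
$$\bar R_T=Tv-\mathbb E\min_n\sum_{t=1}^Tr_{t,n}.\tag{2}$$
The upper bounds are trivial if $v=0$, so we assume $v>0$.

**Lemma 1.** *(a) We have $\bar R_T-\sqrt{2Tv\log N}\le\mathbb E[R_T]\le\bar R_T$.*

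*(b) There is a distribution $\mathbf q^*$ on the arms such that, for every $i$,*
$$\sum_nq_n^*g_{i,n}\le v\qquad\text{and}\qquad p_i^*\le q^*(A_i).\tag{3}$$
*In particular, every algorithm satisfies $\mathbb E\min_n\sum_{t\le T}r_{t,n}\le Tv$.*

The proof is in Section A of the Appendix.

## IV. FAIR PROBABILISTIC GRAPH POTENTIAL ALGORITHM

Both of our algorithms are instances of Alg. 1. It uses a positive distribution $\mathbf w$ on the arms and a cap $M\ge1$. Set
$$L=4+\log M,\qquad \ell=1+\log(\Delta+L),\qquad D=\Delta+\ell L,\qquad \Lambda=D/\ell .$$
Considering separately $L\le\sqrt\Delta$ and $L>\sqrt\Delta$ shows that
$$D=O(\Delta+L\log L).\tag{4}$$

Let $\psi:\mathbb R\to(0,\infty)$ be the inverse of the increasing concave function
$$\phi(z)=1+\frac{\log(\ell z)-1/z}{\ell}.$$
Then $\psi$ is increasing and convex, and $\psi(0)=1/\ell$. For $\mathbf x\in\mathbb R^K$, define
$$P_n(\mathbf x)=\Lambda+\sum_{i\in I_n}\psi(x_i),\qquad W(\mathbf x)=\sum_nw_nP_n(\mathbf x)^{L+1},\qquad Z(\mathbf x)=\sum_i\partial_iW(\mathbf x).$$
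The function $W$ is convex. To *serve* arm $n$ means to play a uniformly random meta-arm from $I_n$.

**Algorithm 1** Graph potential algorithm

For epochs $j=0,1,2,\dots$:

1. Set $B=2^jD$, $\varepsilon=2^{-j/2}$ and $\eta=\varepsilon/(128D)$.
2. Choose $\mathbf w$. Then set $\mathbf x=\mathbf 0\in\mathbb R^K$ and $\mathbf X=\mathbf 0\in\mathbb R^N$.
3. While $\min_nX_n<B$, play one round as follows.
   - Let $\mathbf q$ be the distribution with $q_n\propto w_ne^{-\varepsilon X_n}$, and let $n'$ minimize $X_n$.
   - *Repair round.* If $q_{n'}>Mw_{n'}$, serve $n'$.
   - *Main round.* Otherwise, set $\gamma_i=12\eta\ell\,q(A_i)\psi(x_i)$ and $\gamma=\sum_i\gamma_i$, and play $a\sim\mathbf p$, where
   $$p_i=(1-\gamma)\frac{\partial_iW(\mathbf x)}{Z(\mathbf x)}+\gamma_i .$$
   - Observe $\mathbf r$. Set $y=\langle\mathbf q,\mathbf r\rangle$ and $\mathbf X\leftarrow\mathbf X+\mathbf r$.
   - In a main round, also set $\mathbf x\leftarrow\mathbf x+\eta y\big(\mathbf e_a/p_a-(1+\varepsilon)\mathbf 1\big)$.

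FP-GP is Alg. 1 with $w_n=1/N$ and $M=N$. It has no repair rounds.

### A. The Potential Invariant

For a distribution $\mathbf q$ on the arms, let
$$\chi(\mathbf q)=\sum_nq_n(q_n/w_n)^{1/L}.$$
The arm $n'$ maximizes $q_n/w_n$. Hence every main round has $\mathbf q\le M\mathbf w$ and $\chi(\mathbf q)\le e$.

**Lemma 2.** *In every main round, $\mathbf p$ is a positive distribution. Throughout an epoch, $W(\mathbf x)\le W(\mathbf 0)$, and every distribution $\mathbf q$ on the arms satisfies*
$$\sum_iq(A_i)\psi(x_i)\le\Lambda\,(2\chi(\mathbf q)-1).\tag{5}$$

*Proof outline:* Hölder's inequality turns the bound on $W$ into (5), which limits the total exploration $\gamma$. The exploration in turn offsets the curvature of $W$, so $W$ never increases. See Section B of the Appendix.

### B. Upper Bound on Average Regret

In statements about one epoch, expectations are conditional on the history before it, and only rounds up to $T$ are counted. Let $\mathcal M$ be its set of main rounds, and let $m$ be the final value of $\min_nX_n$. Put
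$$H=\sqrt{DB}=D/\varepsilon=\varepsilon B .$$

**Lemma 3.** *If $\mathbb E\chi(\mathbf q^*)\le e$, then*
$$v\,\mathbb E|\mathcal M|\le(1+\varepsilon)\,\mathbb E\sum_{t\in\mathcal M}y_t+384H\le\mathbb Em+398H.\tag{6}$$

**Theorem 1.** *There is an absolute constant $C$ such that, for every edge set, every instance and every $T$, FP-GP satisfies*
$$\mathbb E[R_T]\le\bar R_T\le C\sqrt{Tv\,(\Delta+\lambda(N))}\le C\sqrt{\frac{T(\Delta+\lambda(N))}{\rho}}.$$

*Proof outline:* Inequalities (3) and (5) bound $\langle\mathbf p^*,\mathbf x\rangle$ by a constant in expectation, which leads to Lemma 3. An epoch with $B$ much larger than $Tv$ is unlikely to start, so the epoch costs sum geometrically. See Sections C and D of the Appendix.

## V. FAIR PROBABILISTIC LOCAL GRAPH POTENTIAL ALGORITHM

The number $N$ enters Theorem 1 because $\mathbf w$ is uniform. FP-LGP instead weights each arm by the time it takes to serve. It is Alg. 1 with $M=96\Delta S$ and the following choice of $\mathbf w$.

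**Algorithm 2** Pilot phase of an epoch

1. Set $k=\lceil2\log(\Delta S(B+1))\rceil$.
2. For each arm $n$ in turn, serve $n$ until its reward in these rounds is at least $k$. Let $\tau_n$ be the number of rounds used.
3. Set $\tau=\sum_n\tau_n$ and $w_n=\tau_n/\tau$.

In the analysis, a pilot cut off by the horizon is continued fictitiously, so that $\mathbf w$ is always defined.

### A. Accuracy of the Pilot

Let $1/\kappa_n=|I_n|^{-1}\sum_{i\in I_n}g_{i,n}$ be the mean reward of arm $n$ when it is served. Call $n$ *good* if $Mw_n\ge4v\kappa_n$, and *bad* otherwise.

**Lemma 4.** *We have $v\sum_n\kappa_n\le\Delta S$. The pilot satisfies*
$$v\,\mathbb E\tau\le\Delta S(k+1),\qquad \mathbb E\chi(\mathbf q^*)\le e,\qquad \Pr(n\text{ is bad})\le2e^{-k/2}\ \text{ for each }n.$$

The proof is in Section E of the Appendix.

### B. Upper Bound on Average Regret

**Theorem 2.** *There is an absolute constant $C$ such that, for every edge set, every instance and every $T$, FP-LGP satisfies*
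$$\mathbb E[R_T]\le\bar R_T\le C\sqrt{Tv\,(\Delta+\lambda(S))}+C\Delta S\log^2(2\Delta S).$$

*Proof outline:* Lemma 3 covers the main rounds. A repair of a good arm has expected gain $y$ at least $4v$, while duality limits the overall rate to about $v$. Such repairs must therefore be rare. Bad arms are charged in expectation, which avoids a union bound over the network. See Section F of the Appendix.

## VI. MORE DISCUSSIONS

### A. Lower Bound on Average Regret

**Theorem 3.** *Fix any edge set with $\Delta\ge2$, any $T\ge1$ and any algorithm. There is an instance on this edge set with*
$$\bar R_T\ge\frac1{288}\min\Big\{\frac T\rho,\sqrt{\frac{T\Delta}\rho}\Big\}\qquad\text{and}\qquad \mathbb E[R_T]\ge\bar R_T-\frac12\sqrt{\frac{T\log N}\rho}.$$

*Proof outline:* We hide a $\Delta$-armed bandit at an arm of largest degree. Each other arm is rewarded either only inside or only outside the neighborhood of that arm. This at most doubles the covering cost, and it leaves most of the probability free for the hidden best meta-arm. See Section G of the Appendix.

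Theorems 1–3 and the trivial bound $\bar R_T\le T/\rho$ give the following.

**Corollary 1.** *Fix an edge set with $\Delta\ge2$, and take the minimax value over instances on that edge set.*

*(a) If $\lambda(N)=O(\Delta)$, the minimax value of $\bar R_T$ is $\Theta(\min\{T/\rho,\sqrt{T\Delta/\rho}\})$ for all $T$.*

*(b) If $\lambda(S)=O(\Delta)$, it is $\Theta(\sqrt{T\Delta/\rho})$ for all $T\ge\rho\Delta S^2\log^4(2\Delta S)$.*

*(c) In either case, $\mathbb E[R_T]$ has the same minimax order if also $T\ge\rho\Delta$ and $\Delta\ge288^2\log N$.*

**Remark 1:** Some dependence on $S$ is unavoidable. On the complete edge set with independent fair coins as rewards, every algorithm has $\bar R_T=\Omega(\sqrt{T\log S})$ for large $T$ [14, Section 3.7]. We do not know whether the iterated logarithm in $\lambda$ is needed. Because of it, when $K=O(\lambda(N))$, the bound of Theorem 1 can exceed the baseline $\sqrt{T(K+\log N)}$ by a factor of at most $O(\sqrt{\log\log(16N)})$.

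### B. Differences in Proof Techniques

The usual primal-dual analysis treats the bandit player as a black box and pays for all $K$ meta-arms. Here the gain of meta-arm $i$ is at most $q(A_i)$, and these ranges sum to at most $\Delta$. They change with $\mathbf q$, however, so learning rates cannot be tuned to them in advance. The potential $W$ controls the neighborhoods $I_n$ together, and (5) holds however $\mathbf q$ moves.

### C. Computation Complexity

A round takes $O(|E|)$ elementary operations and $K$ evaluations of the scalar function $\psi$. Neither algorithm solves a linear or nonconvex program, and neither computes $\rho$.

## VII. CONCLUSIONS

*Contributions:* We gave two anytime algorithms for max-min FP-MAB whose regret bounds do not involve the number of meta-arms. The second bound does not involve the number of arms either. We also proved a lower bound for every association graph with $\Delta\ge2$.

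*Key findings:* Under the conditions of Corollary 1, the minimax regret is $\Theta(\sqrt{T\Delta/\rho})$. The exact order remains open when meta-arms are so large that $\lambda(S)\gg\Delta$.

## VIII. APPENDIX

### A. Proof of Lemma 1

(a) The expectation of a minimum is at most the minimum of the expectations, so $\mathbb E[R_T]\le\bar R_T$.

For $\theta>0$ and every $n$, convexity gives
$$\mathbb Ee^{-\theta r^*_{t,n}}\le1-(1-e^{-\theta})v\le e^{-(\theta-\theta^2/2)v}.$$
By Jensen's inequality and independence across rounds,
$$\mathbb E\min_n\sum_tr^*_{t,n}\ge-\frac1\theta\log\sum_n\mathbb Ee^{-\theta\sum_tr^*_{t,n}}\ge Tv-\frac{\theta Tv}2-\frac{\log N}\theta .$$
Optimizing over $\theta$ proves the other inequality.

(b) Let $\mathbf q^*$ be an optimal strategy of the minimizer in the matrix game $(g_{i,n})$. This gives the first part of (3).

By complementary slackness, $p_i^*>0$ implies $\sum_nq_n^*g_{i,n}=v$. Likewise, $q_n^*>0$ implies $p_i^*g_{i,n}\le\sum_{i'}p_{i'}^*g_{i',n}=v$. Hence
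$$p_i^*v=\sum_{n\in A_i}q_n^*p_i^*g_{i,n}\le v\,q^*(A_i).$$
Finally, $\mathbb E\min_n\sum_tr_{t,n}\le\mathbb E\sum_t\langle\mathbf q^*,\mathbf r_t\rangle\le Tv$. ∎

### B. Proof of Lemma 2

Suppose that $W(\mathbf x)\le W(\mathbf 0)$, as holds at the start of the epoch. Since $P_n(\mathbf 0)\le\Lambda+\Delta/\ell\le2\Lambda$, we have $W(\mathbf x)\le(2\Lambda)^{L+1}$. Jensen's inequality gives $\chi(\mathbf q)\ge1$. By Hölder's inequality with respect to $\mathbf w$,
$$\sum_nq_nP_n(\mathbf x)\le\chi(\mathbf q)^{L/(L+1)}\,W(\mathbf x)^{1/(L+1)}\le2\Lambda\chi(\mathbf q).$$
The left side equals $\Lambda+\sum_iq(A_i)\psi(x_i)$, which proves (5).

In a main round $\chi(\mathbf q)\le e$, so
$$\gamma\le12\eta\ell\cdot5\Lambda=60\eta D<1/2.\tag{7}$$
Thus $\mathbf p$ is a positive distribution. It remains to show that the updated vector $\mathbf x'$ satisfies $W(\mathbf x')\le W(\mathbf x)$.

Differentiating $\phi$ shows that $\psi'=h(\psi)$, where $h(z)=\ell z^2/(1+z)$. This function satisfies
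$$h(z)\le\ell\min\{z,z^2\},\qquad 0\le h'(z)\le\ell\min\{1,2z\}.$$
We have $\partial_iW=\sum_{n\in A_i}F_{n,i}$, where
$$F_{n,i}(\mathbf x)=(L+1)\,w_nP_n(\mathbf x)^L\,h(\psi(x_i)).$$
Each $F_{n,i}$ is positive and nondecreasing in every coordinate.

*The played coordinate.* Put $z=\psi(x_a)$, $u=\gamma_a/p_a\le1$ and $\delta=\eta y/p_a$. Since $y\le q(A_a)$, we have $\delta\le u/(12\ell z)$. As $(1/\psi)'\ge-\ell$, it follows that $\psi\le2z$ on $[x_a,x_a+\delta]$.

On the segment from $\mathbf x$ to $\mathbf x+\delta\mathbf e_a$, the bound $P_n\ge\Lambda\ge L$ gives
$$\partial_a\log F_{n,a}=\frac{L\,h(\psi)}{P_n}+h'(\psi)\le3\ell\psi\le6\ell z\qquad(n\in A_a).$$
Since $\mathbf x'\le\mathbf x+\delta\mathbf e_a$, we obtain
$$\partial_aW(\mathbf x')\le e^{u/2}\partial_aW(\mathbf x)\le(1+u)\,\partial_aW(\mathbf x).$$
The definition of $p_a$ says that $(1-\gamma)\partial_aW(\mathbf x)=(1-u)p_aZ(\mathbf x)$. Therefore
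$$\frac{\partial_aW(\mathbf x')}{p_a}\le\frac{(1-u^2)Z(\mathbf x)}{1-\gamma}\le\frac{Z(\mathbf x)}{1-\gamma}.\tag{8}$$

*The common shift.* At every point, the derivative of $\log F_{n,i}$ in direction $\mathbf 1$ is
$$\frac{L\sum_{i'\in I_n}h(\psi(x_{i'}))}{P_n}+h'(\psi(x_i))\le L\ell+\ell\le2D.$$
Since $\mathbf x'\ge\mathbf x-2\eta\mathbf 1$, this gives
$$Z(\mathbf x')\ge e^{-4\eta D}Z(\mathbf x).\tag{9}$$

*Conclusion.* By (7) and $64\eta D=\varepsilon/2$,
$$(1+\varepsilon)(1-\gamma)e^{-4\eta D}\ge(1+\varepsilon)(1-\varepsilon/2)\ge1.$$
Together with (8), (9) and the convexity of $W$, this yields
$$W(\mathbf x')-W(\mathbf x)\le\langle\nabla W(\mathbf x'),\mathbf x'-\mathbf x\rangle=\eta y\Big(\frac{\partial_aW(\mathbf x')}{p_a}-(1+\varepsilon)Z(\mathbf x')\Big)\le0.$$
Repair rounds leave $\mathbf x$ unchanged, so the lemma follows by induction. ∎

### C. Proof of Lemma 3

Let $\mathbf x$ be the final vector of the epoch. By the convexity of $\psi$, (3) and (5),
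$$\psi(\langle\mathbf p^*,\mathbf x\rangle)\le\sum_ip_i^*\psi(x_i)\le\sum_iq^*(A_i)\psi(x_i)\le2\Lambda\chi(\mathbf q^*).$$
Applying $\phi$ gives $\langle\mathbf p^*,\mathbf x\rangle\le1+\log(2D\chi(\mathbf q^*))/\ell$. We have $\log D\le\log\ell+\log(\Delta+L)\le2\ell-2$ and $\mathbb E\log\chi(\mathbf q^*)\le1$. Hence $\mathbb E\langle\mathbf p^*,\mathbf x\rangle\le3$.

By the update rule,
$$\frac{\langle\mathbf p^*,\mathbf x\rangle}\eta=\sum_{t\in\mathcal M}\Big(\frac{p^*_{a_t}y_t}{p_{t,a_t}}-(1+\varepsilon)y_t\Big).$$
Whether $t\in\mathcal M$ is determined before round $t$. The first summand has conditional mean $\sum_nq_{t,n}\sum_ip_i^*g_{i,n}\ge v$. Since $3/\eta=384H$, the first inequality of (6) follows.

For the second, define the soft minimum
$$U=-\frac1\varepsilon\log\sum_nw_ne^{-\varepsilon X_n}.$$
It starts at zero and increases by at most one per round. Since $e^{-\varepsilon r}\le1-(1-e^{-\varepsilon})r$ on $[0,1]$, its increment in any main or repair round is
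$$-\frac1\varepsilon\log\sum_nq_ne^{-\varepsilon r_n}\ge\frac{1-e^{-\varepsilon}}\varepsilon\,y\ge\frac y{1+\varepsilon}.\tag{10}$$
Before a main round, the condition $q_{n'}\le Mw_{n'}$ says that $U\le\min_nX_n+(\log M)/\varepsilon$. Applying this at the last main round, if there is one, gives
$$\sum_{t\in\mathcal M}y_t\le(1+\varepsilon)(m+L/\varepsilon+1).$$
Now $m\le B+1\le2B$, $L/\varepsilon+1\le2H$, and $(1+\varepsilon)^2\le1+3\varepsilon\le4$. Thus $(1+\varepsilon)\sum_{t\in\mathcal M}y_t\le m+14H$, which completes (6). ∎

### D. Proof of Theorem 1

Put $V=Tv$. If $V\le D$, then $\bar R_T\le V\le\sqrt{DV}$. Assume that $V>D$.

Let $T_j$ be the number of rounds of epoch $j$ up to $T$, and let $m_j$ be its value of $m$. Both are zero if the epoch does not start. Every arm collects at least $\sum_jm_j$, so
$$\bar R_T\le\sum_j\mathbb E[vT_j-m_j].\tag{11}$$

Write $B_j=2^jD$. If epoch $j\ge1$ starts, every arm has already collected at least $B_j/2$. Lemma 1(b) and Markov's inequality give
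$$\Pr(\text{epoch }j\text{ starts by round }T)\le\min\{1,2V/B_j\}.\tag{12}$$
This also holds for $j=0$, because $V>D$.

In FP-GP all rounds are main rounds, and $\chi(\mathbf q^*)\le N^{1/L}\le e$. Lemma 3 therefore gives
$$\bar R_T\le398\sum_j\min\{1,2V/B_j\}\sqrt{DB_j}=O(\sqrt{DV}),$$
since the terms decrease geometrically on both sides of $B_j=2V$. By (4), $D=O(\Delta+\lambda(N))$. Lemma 1(a) and $v\le1/\rho$ give the remaining inequalities. ∎

### E. Proof of Lemma 4

Write $\kappa=\sum_n\kappa_n$. Since $g_{i,n}\le\Delta/\kappa_n$ for all $i$,
$$v\le\sum_{i\in I_n}p_i^*g_{i,n}\le\Delta\,p^*(I_n)/\kappa_n .$$
Multiply by $\kappa_n$ and sum over $n$. As $\sum_np^*(I_n)\le S$, we get $v\kappa\le\Delta S$. Also, (3) gives $q_n^*g_{i,n}\le v$, and averaging over $i\in I_n$ gives $q_n^*\le v\kappa_n$.

*Length.* While arm $n$ is served, its rewards are i.i.d. in $[0,1]$ with mean $1/\kappa_n$. Their sum at time $\tau_n$ is at most $k+1$. Wald's identity gives $\mathbb E\tau_n\le(k+1)\kappa_n$, and hence $v\,\mathbb E\tau\le\Delta S(k+1)$.

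*The bound on $\chi$.* Let $G=\tau/(k\kappa)$ and $G_n=k\kappa_n/\tau_n$. Then
$$q_n^*/w_n\le v\kappa\,GG_n\le\Delta S\,GG_n .$$
We have $\mathbb EG\le2$. Markov's inequality, applied to the sum of the first $\lfloor k\kappa_n/z\rfloor$ rewards, gives $\Pr(G_n\ge z)\le1/z$. Thus $\mathbb E\sqrt{G_n}\le2$.

By Cauchy–Schwarz, $\mathbb E(GG_n)^{1/4}\le(2\sqrt2)^{1/2}=8^{1/4}$. Since $L\ge4$, Jensen's inequality gives $\mathbb E(GG_n)^{1/L}\le8^{1/L}$. Therefore $\mathbb E\chi(\mathbf q^*)\le(8\Delta S)^{1/L}\le e$.

*Bad arms.* A reward $r$ of the served arm satisfies $\mathbb Ee^r\le e^{2/\kappa_n}$ and $\mathbb Ee^{-r}\le e^{-1/(2\kappa_n)}$. The first bound and Chernoff's method give
$$\Pr(\tau_n\le k\kappa_n/4)\le e^{-k/2}.$$
By the second bound, $\exp\big(t/(2\kappa_n)-\sum_{s\le t}r_s\big)$ is a nonnegative supermartingale. Hence $\mathbb Ee^{\tau_n/(2\kappa_n)}\le e^{k+1}$. Convexity, with weights $\kappa_n/\kappa$, gives $\mathbb Ee^{\tau/(2\kappa)}\le e^{k+1}$, so
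$$\Pr(\tau>6k\kappa)\le e^{-k}.$$
Outside these two events, $w_n\ge\kappa_n/(24\kappa)\ge v\kappa_n/(24\Delta S)$, and $n$ is good. ∎

### F. Proof of Theorem 2

Fix an epoch. Let $\alpha$, $\beta$ and $\beta'$ be $v$ times the expected numbers of main rounds, repairs of good arms, and repairs of bad arms, respectively.

*Main rounds.* By Lemmas 3 and 4,
$$\alpha\le\mathbb Em+398H\le400B.$$

*Repairs of bad arms.* Arm $n$ is repaired only while $X_n<B$, so it collects at most $B+1$ in its own repair rounds. Each such round gives it mean reward $1/\kappa_n$. Conditionally on the pilot, the expected number of these rounds is therefore at most $\kappa_n(B+1)$. By Lemma 4 and the choice of $k$,
$$\beta'\le v(B+1)\sum_n\kappa_n\Pr(n\text{ is bad})\le2\Delta S(B+1)e^{-k/2}\le2 .$$

*Repairs of good arms.* In a repair of a good arm $n$, the conditional mean of $y_t$ is at least $q_n/\kappa_n>Mw_n/\kappa_n\ge4v$. Summing over main and repair rounds, and using the first inequality of (6), we get
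$$\mathbb E\sum_ty_t\ge(1-\varepsilon)\alpha-384H+4\beta.\tag{13}$$
Two applications of Jensen's inequality bound the soft minimum by
$$U\le\langle\mathbf q^*,\mathbf X\rangle+\frac1\varepsilon\sum_nq_n^*\log\frac{q_n^*}{w_n}\le\langle\mathbf q^*,\mathbf X\rangle+\frac L\varepsilon\log\chi(\mathbf q^*).$$
By (3), $\mathbb E\langle\mathbf q^*,\mathbf X\rangle\le\alpha+\beta+\beta'$. Hence (10), Lemma 4 and $L/\varepsilon\le H$ give
$$\mathbb E\sum_ty_t\le(1+\varepsilon)\mathbb EU\le(1+\varepsilon)\alpha+2\beta+2\beta'+2H.\tag{14}$$
Comparing (13) and (14) yields
$$\beta\le\varepsilon\alpha+\beta'+193H\le593H+2.$$

*Summation.* Adding the pilot and using $H\ge4$, the conditional expectation of $vT_j-m_j$ is at most $1000H+\Delta S(k+1)$.

As in Section D, we may assume $V=Tv>D$, and (11) and (12) apply. In epoch $j$ we have $k+1=O(\log(2\Delta SB_j))$. Therefore
$$\bar R_T=O\big(\sqrt{DV}+\Delta S\log^2(2\Delta SV)\big).$$
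If $V\le(2\Delta S)^4$, the second term is $O(\Delta S\log^2(2\Delta S))$. Otherwise it is $O(V^{1/4}\log^2V)=O(\sqrt V)$. Finally, $L=4+\log(96\Delta S)$, so (4) gives $D=O(\Delta+\lambda(S))$. ∎

### G. Proof of Theorem 3

*Instances.* Choose an arm $n_0$ of degree $\Delta$, and write $I=I_{n_0}$. Let $\boldsymbol\xi$ attain the minimum in Definition 1. Call an arm $n\ne n_0$ *inner* if $\xi(I_n\cap I)\ge1/2$, and *outer* otherwise.

An inner arm receives reward one from the meta-arms in $I_n\cap I$, and zero from the rest. An outer arm receives reward one from the meta-arms in $I_n\setminus I$, and zero from the rest. Set
$$\mu=\frac1{16\rho},\qquad\delta=\frac12\min\Big\{1,\sqrt{\frac{\rho\Delta}T}\Big\}.$$
In instance $j\in I$, arm $n_0$ receives a Bernoulli reward. Its mean is $\mu(1+\delta)$ under meta-arm $j$, and $\mu$ under the other meta-arms in $I$. In the reference instance $0$, all these means equal $\mu$.

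Let $\boldsymbol\zeta$ be a minimum fractional cover of the outer arms by meta-arms outside $I$. Let $\rho'$ be its weight, with $\rho'=0$ if there are no outer arms. Every outer arm has $\xi(I_n\setminus I)>1/2$, so $\rho'\le2\xi([K]\setminus I)$. Put
$$v_0=\frac1{1/\mu+\rho'}\in\Big[\frac1{18\rho},\,\mu\Big].$$

*The optimal value in instance $j$.* Let $u=v_0(1+3\delta/4)\le2\mu$. The vector $u(\boldsymbol\zeta+2\boldsymbol\xi|_I)$ has mass at most $2\rho u\le1/4$, and it gives every arm other than $n_0$ mean reward at least $u$. Put the remaining mass on $j$. Arm $n_0$ then has mean reward at least
$$\mu(1-u\rho'+3\delta/4)=u .$$
Thus $v\ge u$.

*The learner's value.* Let $Y$ be the smallest total reward. Let $J_j$ and $J_{\rm out}$ count the plays of $j$ and the plays outside $I$. If $Y>0$, the play counts outside $I$, divided by $Y$, form a fractional cover of the outer arms. Hence $J_{\rm out}\ge\rho'Y$ always.

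Looking at arm $n_0$ gives $\mathbb E_jY\le\mu(T-\mathbb E_jJ_{\rm out}+\delta\,\mathbb E_jJ_j)$. Therefore $\mathbb E_jY\le v_0(T+\delta\,\mathbb E_jJ_j)$, and
$$\bar R_T\ge v_0\delta\,(3T/4-\mathbb E_jJ_j).\tag{15}$$

*Choice of $j$.* We use the standard change of measure [15]. Choose $j\in I$ with $\mathbb E_0J_j\le T/\Delta$. The Bernoulli divergence satisfies
$$\mathrm{kl}(\mu,\mu(1+\delta))\le\frac{\mu^2\delta^2}{\mu(1+\delta)(1-\mu(1+\delta))}\le2\mu\delta^2 .$$
By the chain rule, the divergence between the laws of the history in instances $0$ and $j$ is at most $2\mu\delta^2T/\Delta\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. Hence $\mathbb E_jJ_j\le T/\Delta+T/8\le5T/8$, and (15) gives
$$\bar R_T\ge\frac{v_0\delta T}8\ge\frac1{288}\min\Big\{\frac T\rho,\sqrt{\frac{T\Delta}\rho}\Big\}.$$
In this instance $v\le2\mu=1/(8\rho)$, so Lemma 1(a) gives the bound on $\mathbb E[R_T]$. ∎
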